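# Boundary control of semilinear elliptic equations – the limits of existence without convexity for zonal controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider semilinear elliptic boundary control problems without control cost. The control has to be constant on prescribed zones of the boundary, each of measure zero. We give a necessary and sufficient condition for solvability with every continuous objective. It becomes explicit for the equation $-\Delta w+w=0$ in a smooth domain of dimension two or three, provided the boundary nonlinearity is analytic in the state and admits the zero state for some, but not all, control values. Then either the nonlinearity is affine in one function of the control, or the zone constraint means invariance under a group of symmetries of the domain. If neither is the case, we construct a quadratic tracking problem without solution. From dimension six on, the characterization by symmetries is false.

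**Keywords:** boundary control, semilinear elliptic equations, nonexistence, measurable selection, Dirichlet-to-Neumann operator

## 1. Introduction

If the control enters a state equation nonlinearly, weak limits of minimizing sequences need not be optimal. For the boundary condition $\partial_{\nu_A}w=b(w,u)$, Eppler and Unger (1997) proved existence in two situations. In the first, $b$ is affine in $u$, and the state mapping is completely continuous. In the second, $b$ has no special structure, the objective depends on the state only, and an optimal control is found by measurable selection. For distributed controls, selection arguments are used by Papageorgiou (1991) and by Casas and Tröltzsch (2020). Lou (2003) avoids convexity assumptions by means of the maximum principle for the relaxed problem.

The second method chooses the control separately at each boundary point. Many actuators do not permit this. If a body is heated by horizontal rings, for instance, the control depends on the height only. In general we consider controls that are constant on the level sets, or *zones*, of a given map. They still form a convex, bounded and closed set, so the first method is not affected.

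In this paper we determine how far the second existence theorem extends to such controls, when the zones have measure zero. Theorem 5.1 gives an exact criterion for all state equations admitted by Eppler and Unger. Theorems 5.2 and 5.3 reduce it to an invariance property of a linear operator, first for all $b$ simultaneously and then for a single analytic $b$. The main conclusion is Theorem 5.4, whose assumptions are those listed in the abstract. It says that the two methods are exhaustive there: the existence theorem holds only if a substitution of the control leads to the first method, or a reduction by symmetry leads to the second. Theorem 4.2 shows that further cases appear for $n\ge6$.

Chattering, Young measures and the selection lemma are classical tools (see Warga, 1972). The geometric part concerns algebras of boundary functions that are preserved by the Dirichlet-to-Neumann operator. The closest work known to us is Mendes and Radeschi (2020), who relate polynomial algebras preserved by the Laplacian to equidistant decompositions of round spheres. Here the boundary is arbitrary, and its symmetry has to be proved. We read geometry from the symbol as in Lee and Uhlmann (1989), and we continue isometries analytically in the spirit of Lassas and Uhlmann (2001). A different rigidity question, commutation of this operator with the boundary Laplacian, is treated by Girouard, Karpukhin, Levitin and Polterovich (2022) and by Speciel (2026).

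## 2. Preliminaries

We study the problem

$$G(w)=\min! \tag{1}$$

subject to

$$Aw=f\ \text{ in }\Omega,\qquad \partial_{\nu_A}w=b(w,u)\ \text{ on }\Gamma, \tag{2}$$

$$u\in\mathcal U^\varphi:=\{v\circ\varphi\mid v:\mathbb R^m\to[a,d]\text{ Borel measurable}\}. \tag{3}$$

The following assumptions hold throughout.

(A1) $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded, simply connected domain with $C^1$ boundary $\Gamma$ and surface measure $S$.

(A2) $a<d$, and $\varphi:\Gamma\to\mathbb R^m$ is a Borel map whose level sets have measure zero.

(A3) $G:C(\overline\Omega)\to\mathbb R$ is continuous.

(A4) $A$ and $\partial_{\nu_A}$ belong to a form
$$\mathfrak a(w,\eta)=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_jw\,\partial_i\eta+a_0w\eta\Big)dx$$
that is coercive on $H^1(\Omega)$, with $a_{ij}\in C^{0,1}(\overline\Omega)$, $a_0\in L_\infty(\Omega)$ and $\operatorname{ess\,inf}a_0>0$.

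(A5) $b:\mathbb R^2\to\mathbb R$ is Lipschitz continuous with constant $L$ and nonincreasing in its first argument.

(A6) $f\in L_p(\Omega)$, $p>n/2$.

For $\varphi(x)=x$ this is the setting of Theorem 4.2 of Eppler and Unger (1997). We write $w(u)$ for the weak solution of (2) and put $\mathcal W^\varphi=\{w(u)\mid u\in\mathcal U^\varphi\}$. A *tracking functional* is a functional $G(w)=\|w-w_d\|^2_{L_2(\Omega)}$ with $w_d\in C(\overline\Omega)$.

Let $\mu$ be the image of $S$ under $\varphi$. By (A2) it has no atoms. The disintegration theorem gives $S=\int S_y\,d\mu(y)$ with probability measures $S_y$ that are concentrated on $\varphi^{-1}(y)$ for $\mu$-a.e. $y$. We set

$$\Gamma_y=\operatorname{supp}S_y,\qquad V=\{v\circ\varphi\mid v\in L_2(\mu)\}.$$

The space $V$ is closed in $L_2(\Gamma)$. A continuous function belongs to $V$ if and only if it is constant on $\Gamma_y$ for $\mu$-a.e. $y$.

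## 3. The state equation for zonal controls

Fix $q>n-1$. We start from Theorems 3.1 and 3.2 of Eppler and Unger (1997).

THEOREM 3.1 *There are $\alpha\in(0,1)$ and $C>0$ such that (2) has a unique solution $w(u)\in H^1(\Omega)\cap C^\alpha(\overline\Omega)$ for every measurable $u:\Gamma\to[a,d]$, and*

$$\|w(u_1)-w(u_2)\|_{H^1(\Omega)}+\|w(u_1)-w(u_2)\|_{C^\alpha(\overline\Omega)}\le C\|u_1-u_2\|_{L_q(\Gamma)}. \tag{4}$$

Hence the closure $\overline{\mathcal W^\varphi}$ in $C(\overline\Omega)$ is compact. A solution of $Aw=f$ and its *flux* $\partial_{\nu_A}w\in L_2(\Gamma)$ determine each other. If $w(u_j)\to w$ uniformly, then $w(u_j)\rightharpoonup w$ in $H^1(\Omega)$, and $b(w(u_j),u_j)-b(w,u_j)\to0$ uniformly. Therefore

$$Aw=f,\qquad b(w,u_j)\rightharpoonup\partial_{\nu_A}w\quad\text{in }L_2(\Gamma). \tag{5}$$

The targets in our counterexamples come from the following chattering construction.

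LEMMA 3.1 *Let $u,u_1,u_2\in\mathcal U^\varphi$ and $\theta\in[0,1]$. There is $w\in\overline{\mathcal W^\varphi}$ with flux $(1-\theta)b(w,u_1)+\theta b(w,u_2)$ such that*

$$\|w-w(u)\|_{C(\overline\Omega)}\le C\big((1-\theta)\|u_1-u\|_{L_q}^q+\theta\|u_2-u\|_{L_q}^q\big)^{1/q}.$$

Proof: Since $\mu$ has no atoms, Lyapunov's theorem yields Borel sets $Z_j$ with $1_{Z_j}\to\theta$ weakly-star in $L_\infty(\mu)$. By disintegration, $1_{Z_j}\circ\varphi\to\theta$ weakly-star in $L_\infty(\Gamma)$. Take the controls equal to $u_2$ on $\varphi^{-1}(Z_j)$ and to $u_1$ elsewhere. A subsequence of their states converges uniformly, and (4), (5) give the assertions. □

We also need the linear problem. For $0\le k\in L_\infty(\Gamma)$ and $g\in L_2(\Gamma)$, let $N_kg$ be the trace of the solution of

$$Az=0,\qquad\partial_{\nu_A}z+kz=g.$$

The operator $N_k$ is compact and injective on $L_2(\Gamma)$. Testing with the negative part of $z$ shows that it preserves nonnegativity. Choose $\lambda_0>0$ with $\mathfrak a(z,z)\ge\lambda_0\|z\|^2_{L_2(\Gamma)}$. Then $\|N_k\|\le(\lambda_0+\operatorname{ess\,inf}k)^{-1}$, and

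$$N_k=N_{k'}\big(I+(k'-k)N_k\big). \tag{6}$$

In particular, $N_k$ depends continuously on $k\in L_\infty(\Gamma)$. We write $N=N_0$ and denote by $w_f$ the trace of the solution of $Aw=f$ with zero flux.

Definition 3.1 *The map $\varphi$ is called invariant if $NV\subset V$.*

LEMMA 3.2 *Let $0\le k\in V\cap L_\infty(\Gamma)$. Then $\varphi$ is invariant if and only if $N_kV\subset V$.*

Proof: Let $k,k'$ be two such coefficients, and suppose $N_kV\subset V$. The operator $I+(k'-k)N_k$ maps $V$ into itself and is injective by (6). By the Fredholm alternative it maps $V$ onto $V$. Now (6) gives $N_{k'}V\subset V$. □

LEMMA 3.3 *If $\varphi$ is invariant and $w_f\in V$, then every $w\in\mathcal W^\varphi$ has its trace in $V$.*

Proof: The function $w(u)|_\Gamma-w_f$ is a fixed point of $z\mapsto N_L(b(w_f+z,u)+Lz)$. The difference quotients of $s\mapsto b(s,u)+Ls$ lie in $[0,L]$. So this map is a contraction on $L_2(\Gamma)$ with constant $L/(L+\lambda_0)$. By Lemma 3.2 it preserves $V$. □

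## 4. Invariance and symmetry

In this section $\Gamma$ is of class $C^\infty$ and $A=-\Delta+1$, with $a_{ij}=\delta_{ij}$. For a group $K$ of Euclidean isometries mapping $\Omega$ onto itself, let $V_K$ be the space of $K$-invariant functions in $L_2(\Gamma)$.

Definition 4.1 *The map $\varphi$ is called symmetric if $V=V_K$ for some such group, possibly the trivial one.*

Since $N$ commutes with these isometries, symmetric maps are invariant. We shall prove the converse for $n\le3$.

The operator $N$ is now self-adjoint. Its inverse $\Lambda$ is the Dirichlet-to-Neumann operator, which is elliptic of order one. Let $\nu$ be the outer normal, $II(X,Y)=D_X\nu\cdot Y$ the second fundamental form, and $H$ its trace. We put

$$Q(X,Y)=H\,X\cdot Y-II(X,Y).$$

For $n=2$, $H$ is the curvature $\kappa$. Gradients of functions on $\Gamma$ are tangential, and $\equiv$ means equality modulo smoothing operators.

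LEMMA 4.1 *The operator $R=\Lambda^2+\Delta_\Gamma-1$ is a classical pseudodifferential operator of order at most one. Its symbol of order one is $-Q(\xi,\xi)/|\xi|$. For $n=2$ its order is at most $-1$, and its symbol of that order is $-\kappa/|\xi|$.*

Proof: Identify $\Gamma$ with the inner parallel surface at small distance $t$. Let $\Delta_t$, $H_t$, $|\xi|_t$ refer to that surface, so that $\Delta=\partial_t^2-H_t\partial_t+\Delta_t$. We use the factorization of Lee and Uhlmann (1989, Propositions 1.1 and 1.2). For operators with a potential see Dos Santos Ferreira, Kenig, Salo and Uhlmann (2009, Section 8), and for $n=2$ also Lagacé and St-Amant (2021, Section 2). It provides a smooth family $B_t$ of classical operators with principal symbols $|\xi|_t$ such that

$$B_0\equiv\Lambda,\qquad B_t^2+\Delta_t-1\equiv\dot B_t-H_tB_t. \tag{7}$$

At $t=0$ we have $\partial_t|\xi|_t=II(\xi,\xi)/|\xi|$. This gives the first assertion.

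For $n=2$ put $P_t=(1-t\kappa)^{-1}(-\Delta_\Gamma)^{1/2}$. The Hilbert transform commutes with smooth multipliers modulo smoothing operators, so $P_t^2\equiv-\Delta_t$. Moreover, $\dot P_t=H_tP_t$. Thus $T_t=B_t-P_t$, which has order at most zero, satisfies

$$P_tT_t+T_tP_t+T_t^2-1\equiv\dot T_t-H_tT_t.$$

Comparing symbols of order one shows that $T_t$ has order at most $-1$. Comparing those of order zero shows that its principal symbol is $(1-t\kappa)/(2|\xi|)$. Hence $R\equiv\dot T_0-\kappa T_0$ has the stated symbol. □

Until the end of the proof of Theorem 4.1, let $\varphi$ be invariant. The orthogonal projection $E$ onto $V$ then commutes with $N$. Since $N^j:L_2(\Gamma)\to H^j(\Gamma)$ is an isomorphism, $E$ acts continuously on $C^\infty(\Gamma)$. The algebra

$$\mathcal C=V\cap C^\infty(\Gamma)$$

is therefore dense in $V$. It is preserved by $\Lambda$ and by composition with smooth functions.

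We call $x,x'\in\Gamma$ *equivalent*, $x\sim x'$, if $\psi(x)=\psi(x')$ for all $\psi\in\mathcal C$. A function is *basic* if it takes equal values at equivalent points. By the Stone–Weierstrass theorem, continuous basic functions on $\Gamma$ belong to $V$.

LEMMA 4.2 *Let $\phi,\psi\in\mathcal C$.*

*(a) The functions $\nabla\phi\cdot\nabla\psi$, $\Delta_\Gamma\phi$ and $Q(\nabla\phi,\nabla\psi)$ belong to $\mathcal C$.*

*(b) For $n=2$, the curvature is basic on $\{\nabla\phi\ne0\}$.*

*(c) The flow $\Phi_t$ of $\nabla\phi$ maps equivalent points to equivalent points.*

Proof: Let $T$ be a classical operator of order $r$ with principal symbol $\sigma$, and let $\chi$ be smooth. At points where $\nabla\phi\neq0$ we have the standard limit

$$\lambda^{-r}e^{-i\lambda\phi}T(\chi e^{i\lambda\phi})\to\chi\,\sigma(\cdot,\nabla\phi)\qquad(\lambda\to\infty), \tag{8}$$

provided that $\nabla\phi\ne0$ on $\operatorname{supp}\chi$. For $r>0$ this proviso can be dropped, because the kernel of $T$ is smooth off the diagonal.

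(a) The real and imaginary parts of

$$e^{-i\lambda\phi}(\Lambda^2-1)e^{i\lambda\phi}=\lambda^2|\nabla\phi|^2-i\lambda\Delta_\Gamma\phi+e^{-i\lambda\phi}Re^{i\lambda\phi}$$

belong to $\mathcal C$. The last term is $O(\lambda)$ in $L_2(\Gamma)$. Dividing by $\lambda^2$, we obtain $|\nabla\phi|^2\in\mathcal C$. Thus the indicator function of $\{\nabla\phi\ne0\}$ lies in $V$.

Now subtract $\lambda^2|\nabla\phi|^2$ and divide by $\lambda$. On $\{\nabla\phi\ne0\}$ the result converges pointwise, by (8), to

$$-i\Delta_\Gamma\phi-Q(\nabla\phi,\nabla\phi)/|\nabla\phi|.$$

On the complement, $\Delta_\Gamma\phi$ and $Q(\nabla\phi,\nabla\phi)$ vanish almost everywhere. So both functions belong to $\mathcal C$. Polarization completes (a).

(b) By (a), $R$ preserves $\mathcal C$. Apply (8) to $R$ with $r=-1$ and $\chi=\eta(|\nabla\phi|^2)$, where $\eta$ is any smooth function vanishing near zero. It follows that $\chi\kappa/|\nabla\phi|$ is basic on $\{\nabla\phi\neq0\}$.

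(c) The symmetric operator $\Delta_\Gamma$ preserves $\mathcal C$, so it commutes with $E$ on smooth functions. Multiplication by elements of $\mathcal C$ also commutes with $E$. Hence so does

$$X:\eta\mapsto\nabla\phi\cdot\nabla\eta=\tfrac12\big(\Delta_\Gamma(\phi\eta)-\phi\Delta_\Gamma\eta-\eta\Delta_\Gamma\phi\big).$$

Both $\psi\circ\Phi_t$ and $E(\psi\circ\Phi_t)$ are smooth solutions of $\partial_t\eta=X\eta$ with initial value $\psi$. They coincide, so $\psi\circ\Phi_t\in\mathcal C$. □

From now on, $K$ is the group of all Euclidean isometries $g$ with $g\Omega=\Omega$ and $\psi\circ g=\psi$ for all $\psi\in\mathcal C$. The next lemma turns local congruences into global ones.

LEMMA 4.3 *Let $U\subset\Gamma$ be nonempty, open and connected. Let the smooth map $\iota:U\to\Gamma$ preserve both fundamental forms, and let $\iota(x)\sim x$ on $U$. Then $\iota$ is the restriction of an element of $K$.*

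Proof: By the uniqueness part of the fundamental theorem of curves and hypersurfaces, $\iota$ is the restriction of a Euclidean isometry $g$ that takes outer normals on $U$ to outer normals. So $\Omega$ and $g^{-1}\Omega$ coincide near a point of $U$. Let $\Omega'$ be the component of $\Omega\cap g^{-1}\Omega$ adjacent to that point.

For $\psi\in\mathcal C$, let $z_\psi$ solve $\Delta z=z$ in $\Omega$ with trace $\psi$. Since $\psi$ and $\Lambda\psi$ are basic, $z_\psi-z_\psi\circ g$ has zero Cauchy data on $U$. Extended by zero across $U$, it is still a solution, hence analytic. Consequently

$$z_\psi=z_\psi\circ g\quad\text{on }\overline{\Omega'}. \tag{9}$$

Take $\psi=1$. The maximum principle gives $z_1<1$ in $\Omega$. If $x\in\partial\Omega'$, at least one of the points $x$, $gx$ lies on $\Gamma$, and by (9) both do. Thus $\Omega'$ is open and closed in $\Omega$ and in $g^{-1}\Omega$. This proves $g\Omega=\Omega$, and (9) gives $g\in K$. □

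THEOREM 4.1 *Let $n\in\{2,3\}$, $\Gamma\in C^\infty$ and $A=-\Delta+1$. Then $\varphi$ is invariant if and only if it is symmetric.*

Proof: Let $\varphi$ be invariant. We first find $\chi\in\mathcal C$, not identically zero, such that

$$x\sim x',\ \ \chi(x)\ne0\quad\Longrightarrow\quad x'\in Kx. \tag{10}$$

By (A2), $\mathcal C$ has infinite dimension. So it contains a function that is not locally constant, and one of the following cases occurs.

*Case 1: some $\phi_1,\dots,\phi_{n-1}\in\mathcal C$ have independent gradients at some point.* Put $\chi=\det(\nabla\phi_i\cdot\nabla\phi_j)$, and let $x,x'$ be as in (10). For $t\in\mathbb R^{n-1}$ let $\Psi_t$ be the time-one flow of $\sum t_i\nabla\phi_i$. The maps $t\mapsto\Psi_t(x)$ and $t\mapsto\Psi_t(x')$ are diffeomorphisms near $t=0$. Define $\iota(\Psi_t(x))=\Psi_t(x')$. By Lemma 4.2(c), $\psi\circ\iota=\psi$ for all $\psi\in\mathcal C$.

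In the coordinates $\phi_1,\dots,\phi_{n-1}$ near $x$ and near $x'$, the map $\iota$ is the identity. So by Lemma 4.2(a) it preserves the metric and $Q$. For $n=3$ we have $\operatorname{tr}Q=H$, so $\iota$ preserves $II$. For $n=2$ this follows from Lemma 4.2(b). Lemma 4.3 yields (10).

*Case 2: $n=3$, and any two elements of $\mathcal C$ have dependent gradients everywhere.* Choose $\phi\in\mathcal C$ such that $\chi=|\nabla\phi|^2$ does not vanish identically. On $O=\{\chi\ne0\}$ put

$$e_1=\nabla\phi/|\nabla\phi|,\qquad e_2=\nu\times e_1,\qquad h=\operatorname{div}_\Gamma e_1,$$

$$\kappa_1=II(e_1,e_1),\qquad\kappa_2=II(e_2,e_2),\qquad\tau=II(e_1,e_2).$$

All elements of $\mathcal C$, including $\chi$, are constant along the integral curves of $e_2$. These curves are the components of the level sets of $\phi$ in $O$, and each stays in a compact subset of $O$. Hence they are closed curves.

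From $e_2|\nabla\phi|=0$ we get

$$\nabla_{e_1}e_1=\nabla_{e_1}e_2=0,\qquad\nabla_{e_2}e_1=he_2,\qquad\nabla_{e_2}e_2=-he_1.$$

The Gauss and Codazzi equations therefore give

$$\kappa_1\kappa_2-\tau^2=-e_1h-h^2,\qquad e_2\tau+h\kappa_1=e_1\kappa_2+h\kappa_2. \tag{11}$$

By Lemma 4.2(a), the functions $h$, $\kappa_2=Q(e_1,e_1)$, $e_1h$ and $e_1\kappa_2$ have the form $\psi/|\nabla\phi|^j$ with $\psi\in\mathcal C$. So they are basic, and so are the right-hand sides in (11).

We claim that $\tau=0$. Fix one of the closed curves, and let a prime denote differentiation along $e_2$. If $\kappa_2=0$ on the curve, then $\tau^2$ is constant by (11), and so is $\tau$. If $\kappa_2\ne0$, elimination of $\kappa_1$ gives a scalar autonomous equation $\tau'=\text{const}-(h/\kappa_2)\tau^2$. Its periodic solutions are constant. In both cases the frame equations in $\mathbb R^3$,

$$e_2'=-he_1-\kappa_2\nu,\qquad e_1'=he_2-\tau\nu,\qquad\nu'=\tau e_1+\kappa_2e_2,$$

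have constant coefficients. They show that $\omega=\tau e_2-\kappa_2e_1+h\nu$ is a constant vector. Since the curve is closed, $\oint\tau\,ds=\omega\cdot\oint e_2\,ds=0$. This proves the claim.

A closed curve is not straight, so $(h,\kappa_2)\ne(0,0)$. Now (11) shows that $\kappa_1$ is basic as well.

Let $x,x'$ be as in (10), and let $\gamma,\tilde\gamma$ be the integral curves of $e_2$ starting there. Use the local parametrizations $\Phi_t(\gamma(s))$ and $\Phi_t(\tilde\gamma(s))$. By Lemma 4.2(c), all points with the same $t$ are equivalent. In both parametrizations we thus have $\partial_t=|\nabla\phi|e_1$ and $\partial_s=\rho e_2$, where

$$\partial_t\rho=h|\nabla\phi|\rho,\qquad\rho|_{t=0}=1.$$

The fundamental forms are $\chi\,dt^2+\rho^2ds^2$ and $\kappa_1\chi\,dt^2+\kappa_2\rho^2ds^2$, with the same coefficients in both parametrizations. Lemma 4.3 again yields (10).

*Conclusion.* Density of $\mathcal C$ gives $V\subset V_K$. Suppose that the inclusion is strict. The orthogonal complement of $V$ in $V_K$ is preserved by the compact, injective, self-adjoint operator $N$. So it contains a smooth eigenfunction $\psi\ne0$ of $\Lambda$. By (10), $\chi^2\psi$ is basic and hence belongs to $V$. Therefore $\int_\Gamma\chi^2\psi^2\,dS=0$. Thus $\psi$ and $\Lambda\psi$ vanish on a nonempty open set. Unique continuation, as in Lemma 4.3, gives $\psi=0$, a contradiction. □

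Some restriction on the dimension is necessary. The example below uses Cartan's isoparametric quartic. That no isometry interchanges its two focal sets is pointed out in Mendes (2021, Remark 2).

THEOREM 4.2 *For the unit ball in $\mathbb R^n$, $n\ge6$, and $A=-\Delta+1$, there is a polynomial map $\varphi$ satisfying (A2) that is invariant but not symmetric.*

Proof: Write $x=(z,x')\in\mathbb C^3\times\mathbb R^{n-6}$ and put

$$F=|z|^4-2|z_1^2+z_2^2+z_3^2|^2,\qquad\varphi=(F^2,x').$$

Since the polynomial $F^2$ is not constant on $\Gamma$, (A2) holds. With derivatives taken in $\mathbb R^n$, one computes $\Delta F=0$ and $|\nabla F|^2=16|z|^6$. Hence

$$\Delta F^2=32|z|^6,\qquad|\nabla F^2|^2=64|z|^6F^2,\qquad\nabla|z|^2\cdot\nabla F^2=16F^2.$$

So the algebra generated by $1$, $|z|^2$, $F^2$ and the coordinates of $x'$ is preserved by $\Delta$ and by $x\cdot\nabla$. Its restriction to $\Gamma$ is therefore preserved by $\Delta_\Gamma$. This restriction consists of the polynomials in $\varphi$ and is dense in $V$. It contains the spherical harmonic components of each of its elements, since these are obtained by applying polynomials in $\Delta_\Gamma$. On each component $N$ acts as a scalar. Thus $NV\subset V$.

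Next, $F\notin V$. Indeed, $(F,x')$ is a submersion of $\Gamma\cap\{|F|<|z|^4\}$ onto

$$\{(t,x')\mid |x'|<1,\ |t|<(1-|x'|^2)^2\}.$$

On this set, $t$ is not almost everywhere a function of $(t^2,x')$.

Suppose that $V=V_K$ for some $K\subset O(n)$. Every $g\in K$ preserves $F^2$, so $F\circ g=\pm F$ as polynomials. Since $F\notin V$, the minus sign occurs for some $g$. Then $\Gamma\cap\{F=1\}$ and $\Gamma\cap\{F=-1\}$ are homeomorphic.

The first set consists of the points $(z,0)$ for which $\sqrt2\operatorname{Re}z$ and $\sqrt2\operatorname{Im}z$ are orthonormal. It is a copy of $SO(3)$ and has finite fundamental group. The second set is $\{(e^{i\theta}\xi,0)\mid\theta\in\mathbb R,\ \xi\in S^2\}$. It is covered by $S^1\times S^2$ and has infinite fundamental group. This is a contradiction. □

## 5. Existence and nonexistence of optimal solutions

We return to the general assumptions (A1)–(A6). Put

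$$\Sigma=\{(s,t)\in\mathbb R^2\mid 1,\ b(s,\cdot),\ b(t,\cdot)\text{ are linearly dependent on }[a,d]\}.$$

This set contains the diagonal. It is closed, being the zero set of a Gram determinant. We call $w\in C(\overline\Omega)$ *compatible* if, for $\mu$-a.e. $y$,

$$(w(x),w(x'))\in\Sigma\quad\text{for all }x,x'\in\Gamma_y.$$

Functions with trace in $V$ are compatible, and so are uniform limits of compatible functions.

THEOREM 5.1 *Under (A1)–(A6) the following statements are equivalent.*

*(i) $\mathcal W^\varphi$ is compact in $C(\overline\Omega)$.*

*(ii) Problem (1)–(3) is solvable for every $G$.*

*(iii) It is solvable for every tracking functional.*

*(iv) Every $w\in\mathcal W^\varphi$ is compatible.*

Proof: The implications (i)⇒(ii)⇒(iii) are clear. For a target $w_d\in\overline{\mathcal W^\varphi}\setminus\mathcal W^\varphi$, the infimum is zero and is not attained. So (iii) implies (i).

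(i)⇒(iv). Fix $w=w(u)\in\mathcal W^\varphi$ and $c_1,c_2\in[a,d]$. Let $Z\subset\mathbb R^m$ be a Borel set with $\mu(Z)\le\varepsilon$. Let $u_i$ equal $c_i$ on $\varphi^{-1}(Z)$ and $u$ elsewhere. Lemma 3.1 with $\theta=1/2$ gives $\tilde w\in\overline{\mathcal W^\varphi}$ with

$$\|\tilde w-w\|_{C(\overline\Omega)}\le C(d-a)\varepsilon^{1/q}.$$

By (i), $\tilde w=w(\tilde v\circ\varphi)$ for some admissible $\tilde v$. We compare fluxes and use the continuity of $\tilde w$. For a.e. $y\in Z$ this gives

$$b(\tilde w(x),\tilde v(y))=\tfrac12b(\tilde w(x),c_1)+\tfrac12b(\tilde w(x),c_2)\quad\text{for all }x\in\Gamma_y. \tag{12}$$

For $x,x'\in\Gamma_y$ consider the plane curve

$$P(c)=\big(b(w(x),c),\,b(w(x'),c)\big),\qquad M=P([a,d]).$$

By (12), the distance from $\frac12(P(c_1)+P(c_2))$ to $M$ in the maximum norm is at most $2LC(d-a)\varepsilon^{1/q}$. Since $\mu$ has no atoms, finitely many such sets $Z$ cover $\mathbb R^m$. Let $\varepsilon\to0$ along a sequence, and let $c_1,c_2$ run through a countable dense set.

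We find that, for a.e. $y$ and all $x,x'\in\Gamma_y$, the compact set $M$ contains the midpoint of any two of its points. So $M$ is convex. As a Lipschitz curve it has area zero, hence it lies on a line. This means $(w(x),w(x'))\in\Sigma$.

(iv)⇒(i). Let $w(v_j\circ\varphi)\to w$ uniformly. Then $w$ is compatible. A subsequence of $\{v_j\}$ generates a Young measure $(\pi_y)$ on $[a,d]$. This means that

$$\int\Theta(y,v_j(y))\,d\mu\to\iint\Theta(y,c)\,d\pi_y(c)\,d\mu$$

for every bounded Carathéodory function $\Theta$. Take $\Theta(y,c)=\int\zeta\,b(w,c)\,dS_y$ with $\zeta\in C(\Gamma)$. By (5), the flux of $w$ is

$$\int b(w(x),c)\,d\pi_{\varphi(x)}(c).$$

By compatibility, for a.e. $y$ all the functions $b(w(x),\cdot)-b(w(x),a)$, $x\in\Gamma_y$, are multiples of a single continuous function on $[a,d]$. That function attains its $\pi_y$-mean. Hence

$$D(y,c)=\int\Big|\,b(w(x),c)-\int b(w(x),c')\,d\pi_y(c')\Big|\,dS_y(x)$$

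has a zero $c\in[a,d]$. The function $D$ is measurable in $y$ and continuous in $c$. Its smallest zero $v(y)$ is measurable, since $v(y)\le t$ is equivalent to $\min_{[a,t]}D(y,\cdot)=0$. Thus $w$ has flux $b(w,v\circ\varphi)$, and $w\in\mathcal W^\varphi$. □

Remark 1: The proof locates a counterexample whenever (iv) fails. One of the functions $\tilde w$, obtained by mixing two constant control values on a set of zones, lies outside $\mathcal W^\varphi$. The tracking problem with $w_d=\tilde w$ has no solution.

We can now say for which zones the existence theorem holds for all nonlinearities. A single nonlinearity decides this.

THEOREM 5.2 *Let $\Omega,A,f,\varphi$ and $[a,d]$ be fixed. The following statements are equivalent.*

*(i) Problem (1)–(3) is solvable for all $G$ and $b$ satisfying (A3) and (A5).*

*(ii) For $b(w,u)=\arctan(u-w)$ it is solvable for every tracking functional.*

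*(iii) The map $\varphi$ is invariant and $w_f\in V$.*

Proof: Lemma 3.3 and Theorem 5.1 give (iii)⇒(i), and (i)⇒(ii) is trivial.

Assume (ii). The derivative of $b(s,\cdot)$ is a rational function with poles $s\pm i$, so $\Sigma$ is the diagonal. By Theorem 5.1, all states have their traces in $V$.

Put $u_0=(a+d)/2$ and $w_\varepsilon=w(u_0+\varepsilon g)$, where $g\in V\cap L_\infty(\Gamma)$ and $\varepsilon$ is small. The mean value formula gives, on $\Gamma$,

$$(w_\varepsilon-w_0)/\varepsilon=N_{k_\varepsilon}(k_\varepsilon g),$$

where $k_\varepsilon\ge0$ converges uniformly to $k=(1+(u_0-w_0)^2)^{-1}\in V$. Hence $N_k(kg)\in V$. Since $k$ is bounded away from zero, the functions $kg$ are dense in $V$. By Lemma 3.2, $\varphi$ is invariant. Finally, $w_f=w_0|_\Gamma-Nb(w_0,u_0)\in V$. □

For an individual analytic nonlinearity, exactly one further possibility appears.

THEOREM 5.3 *Assume (A1)–(A6) with $f=0$. Let $b(0,c_0)=0\ne b(0,c_1)$ for some $c_0,c_1\in[a,d]$. Let $J$ be an open interval containing the values of all $w\in\mathcal W^\varphi$, and let $b(\cdot,c)$ be real analytic on $J$ for each $c\in[a,d]$. Then (1)–(3) is solvable for every $G$ if and only if $\varphi$ is invariant or*

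$$b(w,u)=b_1(w)\gamma(u)+b_2(w)\quad\text{on }J\times[a,d] \tag{13}$$

*for some functions $b_1,b_2,\gamma$.*

Proof: If (13) holds, then $J\times J\subset\Sigma$, and Theorem 5.1 applies. If $\varphi$ is invariant, Theorem 5.2 applies.

Conversely, suppose that the problem is solvable for every $G$ and that (13) fails. Note that $w(c_0)=0$, so $0\in J$. For $s$ in a small interval around zero put

$$\rho_c(s)=\frac{\beta(s,c)}{\beta(s,c_1)},\qquad\text{where }\ \beta(s,c)=b(s,c)-b(s,c_0).$$

If every $\rho_c$ were a constant $\gamma(c)$, analytic continuation would give $\beta(s,c)=\beta(s,c_1)\gamma(c)$ on $J$. This is (13). So some $\rho_c$ is not constant. Being analytic, it is injective on $[0,\delta]$ and on $[-\delta,0]$ for small $\delta>0$.

If $(s,t)\in\Sigma$, then $\beta(s,\cdot)$ and $\beta(t,\cdot)$ are linearly dependent. For $s,t\in[-\delta,\delta]$ this implies $\rho_c(s)=\rho_c(t)$. Hence a compatible function has its trace in $V$, provided that this trace is bounded by $\delta$ and does not change sign.

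Let $Z$ be a Borel set and $g=1_Z\circ\varphi$. Apply Lemma 3.1 with $u=u_1=c_0$ and $u_2=c_0+(c_1-c_0)g$. We obtain $w_\theta\in\overline{\mathcal W^\varphi}$ with flux

$$b(w_\theta,c_0)+\theta g\,\beta(w_\theta,c_1),$$

and $w_\theta\to0$ uniformly as $\theta\downarrow0$. Write $b(w_\theta,c_0)=-k_\theta w_\theta$. Here $k_\theta\ge0$ converges uniformly to the constant $k=-\partial_wb(0,c_0)$. On $\Gamma$ we have

$$w_\theta=\theta N_{k_\theta}\big(g\,\beta(w_\theta,c_1)\big). \tag{14}$$

For small $\theta$, the function $\beta(w_\theta,c_1)$ has the sign of $b(0,c_1)$. So by (14) the trace of $w_\theta$ does not change sign. By Theorem 5.1, $w_\theta$ is compatible, and therefore its trace is in $V$.

Divide (14) by $\theta$ and let $\theta\downarrow0$. This gives $N_kg\in V$. The functions $g$ span a dense subspace of $V$, so $\varphi$ is invariant by Lemma 3.2. □

THEOREM 5.4 *In addition to the assumptions of Theorem 5.3, let $n\in\{2,3\}$, $\Gamma\in C^\infty$ and $A=-\Delta+1$. If $b$ has the form (13) or $\varphi$ is symmetric, then (1)–(3) is solvable for every $G$. In every other case there is a tracking functional for which no optimal control exists. The latter assertion is false in each dimension $n\ge6$.*

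Proof: Combine Theorems 5.1, 5.3 and 4.1. For $n\ge6$ take $\varphi$ from Theorem 4.2, $[a,d]=[0,1]$ and $b(w,u)=\arctan(u-w)$. This $b$ is not of the form (13), because $\Sigma$ is the diagonal. Nevertheless Theorem 5.2 gives solvability for every $G$. □

Remark 2: Let $\Omega=\{x\in\mathbb R^3\mid\sum x_i^2/r_i^2<1\}$, $A=-\Delta+1$, $f=0$ and $[a,d]=[0,1]$. Let the control depend on the height only, that is, $\varphi(x)=x_3$. Consider the perturbed Newton law

$$b(w,u)=u-w+\varepsilon\arctan(u-w),\qquad\varepsilon>0.$$

The argument with poles from Theorem 5.2 excludes (13). If $r_1=r_2$, then $\varphi$ is symmetric. If $r_1\ne r_2$, every symmetry that preserves $x_3$ also preserves $x_1^2\notin V$, so $\varphi$ is not symmetric. Hence, however small $\varepsilon$ is, all tracking problems are solvable if and only if $r_1=r_2$.

## 6. Concluding remarks

The two alternatives in Theorem 5.4 correspond to the two methods of Eppler and Unger (1997). Under (13), the boundary condition is affine in the new control $\gamma(u)$, which again ranges over an interval. For symmetric zones, the state is constant on each orbit, and the selection can be made orbit by orbit. Under the assumptions of that theorem, no other method can prove existence for all tracking functionals in any further case.

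Theorems 5.1–5.3 hold for $C^1$ boundaries in every dimension. The description by symmetries has been proved for smooth boundaries, $A=-\Delta+1$ and $n\le3$. We do not know whether it holds for $n=4$ and $n=5$. Zones of positive measure were excluded by (A2). If there are only finitely many zones, then $\mathcal U^\varphi$ is compact, and existence follows from (4). The mixed case is not treated here.
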